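# The Minimax Regret of Decentralized Recommendation with Group-Dependent Purchases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the decentralized recommender system of Tekin, Zhang and van der Schaar, in which $M$ sellers with private inventories of at most $F$ items fill $N$ recommendation slots for each other's users. Purchase probabilities depend on the other items shown and, in an $\alpha$-Hölder way, on a $d$-dimensional context. Their main theorem bounds the regret over $T$ users by $O(T^{(2\alpha+d)/(3\alpha+d)}\log T)$, with a coefficient exponential in $F$. We determine the minimax regret of this model jointly in $T$, $M$, $N$, $F$ and the Hölder constant, up to factors that depend only on $\alpha$ and $d$. The upper bound is attained by a decentralized algorithm, and the lower bound holds even for a centralized learner. When sellers are numerous, the optimal rate contains a negative fractional power of $\log N$. Attaining it requires evaluating a group of sellers before they have found their best items.

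## I. Introduction

A seller who shows its visitors the items of other sellers, in return for a commission, can serve tastes that its own inventory misses. It also gives up control. It decides how many slots each partner receives, but each partner fills those slots from a private inventory whose appeal it is still learning. Poor sales may mean that the slots were divided badly, or only that the partners need more time.

Tekin, Zhang and van der Schaar [1] modeled this situation as a cooperative contextual bandit problem. Their algorithm CBMR-d trains the partners before evaluating them. Its regret [1, Theorem 1] is of order $Z_iT^{(2\alpha+d)/(3\alpha+d)}\log T$, where $Z_i$ is roughly the number of actions of the recommending agent times $\binom{F}{\lceil F/2\rceil}$.

We find the exact order of the best achievable regret. Let $L$ be the Hölder constant, and put
$$p=2+\frac d\alpha,\qquad \rho=\frac1p=\frac{\alpha}{2\alpha+d},\qquad S=\binom{N+M-1}{N},$$
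$$W_1=M\sum_{n=1}^N n^p\binom Fn\binom{N-n+M-2}{M-2},\qquad W_2=\frac{S\,N^pF}{(\log eN)^{1-\rho}},\qquad W=W_1+W_2 .$$
Here $S$ is the number of ways to divide the slots. Theorems 1 and 2 show that, for all $T\ge L^{d/\alpha}W$, the minimax regret is
$$\Theta\big(L^{1-2\rho}\,W^{\rho}\,T^{1-\rho}\big),\tag{1}$$
with constants that depend only on $\alpha$ and $d$. No logarithmic factor is hidden. The exponent of $T$ falls to $(\alpha+d)/(2\alpha+d)$, and for fixed $N$ the dependence on $F$ becomes polynomial.

The term $W_1$ is the cost of searching among the sets of items that one seller can show. The term $W_2$ comes from divisions in which many sellers receive one slot each. Letting every seller learn its best item in every such division would give $SN^pF$ in its place. Our algorithm does better by estimating the total value of these sellers through extrapolation, while the sellers themselves learn at a coarser resolution of the context space. The lower bound shows that the resulting saving is the largest possible.

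Section II reviews earlier work and Section III states the model. Section IV defines the algorithm and bounds its regret. Section V proves the lower bound, Section VI evaluates (1) for few and for many sellers, and Section VII concludes.

## II. Related Work

The model comes from [1]. The companion paper [2] treats a single slot, and asks for lower bounds and whether decentralization changes the order of the regret. For the model of [1], our results show that it costs at most a constant factor in the worst case.

The closest later work is by Kao, Wei and Subramanian [3]. Without contexts, they obtain regret $O(\sqrt{ABT\log T})$ for a leader with $A$ actions and a follower with $B$ actions, and they extend this to several followers. Their leader adds the follower's regret bound to an optimistic index. We use this idea, together with boosting by medians as in the corralling literature [4].

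The exponent $1-\rho$ is classical for a centralized learner [5], [6], and one would expect to reach it by combining [3] with a partition of the contexts. Our contribution is the exact joint dependence on all parameters. Centralized contextual combinatorial bandits are studied in [7], [8], with guarantees that carry logarithmic factors.

| | [1] | [3] | [7], [8] | This work |
|---|---|---|---|---|
| Arms chosen by other agents | yes | yes | no | yes |
| Contexts | yes | no | yes | yes |
| Upper bound free of extra logarithms | no | no | no | yes |
| Lower bound matching up to constants | no | no | no | yes |

*Table I. Comparison with the closest bandit models.*

Several of our tools are borrowed. The sellers use the INF algorithm [9], [10], and we let confidence levels vary with the sample size in the spirit of MOSS [9]. That an optimal value can be estimated before an optimal policy is learned was shown for linear models in [11], [12]. Our estimator adapts extrapolation methods for unseen species [13], [14], especially the Chebyshev method of Wu and Yang [15]. Lower bounds by moment matching go back to [16], [17] and are also used in [15]. The methods of [13]–[17] assume independent samples, whereas we must handle adaptive sampling, drifting contexts, dependent purchases, and revenue lost while sampling. Our change-of-measure arguments follow [18].

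## III. Problem Formulation

There are $M\ge2$ agents with disjoint inventories $\mathcal F_j$, where $N\le|\mathcal F_j|\le F$. An agent knows its own inventory and the bound $F$. We fix an agent $i$ and study the revenue from its users. All agents can run the algorithm at once if each keeps separate records for each caller.

### A. Notation

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $\alpha$ and $d$, and $A\asymp B$ if this holds in both directions. The symbol $N_0$ denotes a sufficiently large constant of the same kind. When $N\ge N_0$, we use without comment inequalities between functions of $N$ that hold for all large $N$. Logarithms are natural, and $y_+=\max\{y,0\}$.

### B. Users and commissions

The user at time $t\le T$ has context $x(t)\in[0,1]^d$, where $d\ge1$. The sequence of contexts is arbitrary, unknown and fixed in advance. A sale of item $f$ earns agent $i$ an amount $c_f$. This is the price if $f\in\mathcal F_i$, and the commission paid by the owner otherwise. We normalize so that $c_f\in(0,1]$.

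### C. Recommendations and purchase probabilities

Agent $i$ chooses a *layout* $m=(m_1,\dots,m_M)$ of nonnegative integers with sum $N$, called a recommendation vector in [1]. It sends $(x(t),m)$ to every agent $j$ with $m_j\ge1$, and we call $(m,j)$ a *block*. Agent $j$, which may be $i$ itself, shows an $m_j$-subset $a$ of $\mathcal F_j$. We call $a$ an *arm* of the block. There are at most $K_j=\binom F{m_j}$ arms.

**Assumption 1 (group-dependent purchases [1]).** Given the past, the agents' random choices and the items shown, an item $f\in a$ is bought with probability $q_f(x(t),a,m)$. For known $\alpha\in(0,1]$ and $L\ge1$,
$$|q_f(x,a,m)-q_f(x',a,m)|\le L\|x-x'\|^\alpha .$$

The purchases of one user may be arbitrarily dependent. The *reward* of a block is the income it brings to agent $i$, divided by $m_j$. It lies in $[0,1]$ and has mean
$$\mu_{m,j,a}(x)=\frac1{m_j}\sum_{f\in a}c_f\,q_f(x,a,m).$$
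Agents $i$ and $j$ both observe this reward. Agent $i$ does not see which items another agent shows.

### D. Objective and regret

Define
$$v_{m,j}(x)=m_j\max_a\mu_{m,j,a}(x),\qquad v_m(x)=\sum_jv_{m,j}(x),\qquad v^*(x)=\max_mv_m(x).$$
The regret $R(T)$ is $\sum_{t\le T}v^*(x(t))$ minus the expected income of agent $i$ from its users. As in [1], $T$ is known. The *loss at $x$* of arm $a$ is $v_{m,j}(x)-m_j\mu_{m,j,a}(x)\ge0$.

## IV. An Extrapolation Algorithm for Multiple Recommendations

We call the algorithm *Extrapolated Multiple Recommendations* (XMR). It selects layouts by an optimistic index, which it computes from short experiments called trials.

### A. Definition of XMR

Assume $T\ge L^{d/\alpha}W$ and put $\varepsilon=(L^{d/\alpha}W/T)^\rho\le1$. Our target is regret $\lesssim\varepsilon T$. Note that
$$\varepsilon T=L^{d/\alpha}\varepsilon^{1-p}W.\tag{2}$$

**Partitions.** For $\delta\in(0,1]$, let $\mathcal P(\delta)$ be the coarsest partition of $[0,1]^d$ into equal dyadic cubes with $L\cdot\mathrm{diam}^\alpha\le\delta$. These partitions are nested, and $|\mathcal P(\delta)|\lesssim(L/\delta)^{d/\alpha}$. Write $x_C$ for the center of a cell $C$, and $[y]$ for the largest power of two not exceeding $y$. Let $\delta_*=[\varepsilon/N]$. The cells of $\mathcal P(\delta_*)$ are the *fine cells*.

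**Units.** Blocks of size one and two are called *singles* and *pairs*. If $N\ge N_0$, a layout is *spread* when it consists of singles and at most $NF^{-3/4}$ pairs. If $N<N_0$, no layout is spread. Let $\mathcal B$ be the set of spread layouts, and put
$$\ell=\lfloor(\log N)/60\rfloor,\quad r=\lceil\sqrt N\rceil,\quad G=\ell^\rho,\quad u_j=m_jK_j^\rho,\quad U_m=\sum_ju_j .$$

We divide each layout into *units*. A unit $g$ has a value $v_g$, a weight $w_g$, a size $\kappa_g$ and a target accuracy $\delta_g$.

- If $m\notin\mathcal B$, each block is a unit, with $v_g=v_{m,j}$, $w_g=m_j$, $\kappa_g=K_j$ and $\delta_g=[\max\{\varepsilon K_j^\rho/U_m,\ \varepsilon/N\}]$.
- If $m\in\mathcal B$, the whole layout is one unit, with $v_g=v_m$, $w_g=N$, $\kappa_g=F/\ell$ and $\delta_g=\delta_*$.

In both cases $\delta_*\le\delta_g\le1$, and the units of any one layout satisfy
$$\sum_g w_g\delta_g\le2\varepsilon.\tag{3}$$
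A unit runs trials separately in each cell of $\mathcal P(\delta_g)$. Each trial has an accuracy $\delta\in[\delta_g,1]$.

**Plain trials.** In a block unit, the seller runs a fresh copy of INF on all its arms for $\lceil\kappa_g/\delta^2\rceil$ plays. The output is $w_g$ times the average reward.

**Extrapolated trials.** In a spread layout, put $n_0=\lceil F/(r\ell\delta^2)\rceil$ and $n=rn_0$. Since $F\ge r\ell$, we have $\kappa_g/\delta^2\le n\le2\kappa_g/\delta^2$. The trial has length $n'=3n+3\lceil n/\ell\rceil\le6n$. Each pair runs a fresh INF on all its arms throughout, and its estimate $\hat\mu_j$ is its average reward.

Each single keeps a *base learner* for each cell of the coarser partition $\mathcal P(G\delta_*)$. This is INF on the whole inventory, restarted after every $\lceil F/(G\delta_*)^2\rceil$ uses. Its state carries over between trials.

A single also performs *probes*, which use a default item chosen in Stage 1 below. In a probe, the seller draws a level $k\in\{0,\dots,k_1\}$, where $k_1=\lceil\log_8\ell\rceil$, with probability proportional to $8^{-k}$. It forms a set $D$ containing the default item and each other item independently with probability $16^k/(r\ell)\le16\ell/r$. It then runs a fresh INF on $D$ for $n_0$ plays.

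The singles go through three stages simultaneously, using independent private randomness.

1. Follow the base learner for $n$ plays. Take as default the item shown in a uniformly chosen one of these plays.
2. Run INF on the whole inventory three times, for $\lceil n/\ell\rceil$ plays each, and then perform $r$ probes. Let $\theta_j$ be $24\delta$ plus the largest of these $r+3$ average rewards.
3. Perform $r$ more probes, with sets $D_{j,s}$ and average rewards $X_{j,s}$, $s\le r$.

Define a polynomial $\Pi$ and a function $\phi$ by
$$\Pi(\cos^2\xi)=\Big(\frac{\sin\ell\xi}{\ell\sin\xi}\Big)^6,\qquad \Pi(y)=\sum_{h=0}^{3\ell-3}\beta_hy^h,\qquad \phi(z)=\sum_h\beta_h\Big(1-\frac h{3\ell}\Big)^z .$$
With $Z_j(y)=|\{s:X_{j,s}>y\}|$, agent $i$ computes
$$\hat\mu_j=\theta_j+\int_{\theta_j}^\infty\big(1-\phi(Z_j(y))\big)\,dy .$$
The output of the trial is $\sum_jm_j\hat\mu_j$.

**Indices.** Write $\delta_g=2^{-\bar k}$ and $\delta_{g,k}=\max\{2^{-k},\delta_g\}$. In each of its cells, unit $g$ runs epochs $k=1,2,\dots$. Epoch $k$ consists of $4|k-\bar k|+3$ trials at accuracy $\delta_{g,k}$, and $\hat v_k$ is the median of their outputs. Set $\hat v_0=0$. After $k$ complete epochs, the index of the unit in that cell is $\hat v_k+8C_0w_g\delta_{g,k}$, where $C_0\ge1$ is the constant of Lemma 2.

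**Selection.** Suppose a user arrives in fine cell $I$.

1. If $I$ is reserved, continue the reserved activity.
2. Otherwise select the layout whose units have the largest total index in the cells containing $I$.
3. If that layout is not spread, play it once. This advances the current trial of each of its units.
4. If it is spread, reserve $I$ for one whole trial, starting with this user. With probability $Gn'/n_*$, where $n_*=\lceil F/\delta_*^2\rceil$, also reserve the following $n_*$ arrivals in $I$ for an *exploitation phase*. In that phase every block of the layout runs a fresh INF on all its arms.

The probability in step 4 is at most $12G/\ell\le1$. These coin tosses do not depend on any observation, so they can be drawn in advance from a shared seed. Each seller can then follow its schedule by counting requests. As in [1], a request contains only $(x(t),m)$.

### B. Analysis of the regret of XMR

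Let $I_t$ be the fine cell of $x(t)$ and $m(t)$ the layout played. Put
$$R_{\rm lay}=\sum_{t\le T}\big(v^*(x_{I_t})-v_{m(t)}(x_{I_t})\big),$$
and let $R_{\rm item}$ be the total loss at $x_{I_t}$ of the arms shown. By Assumption 1,
$$R(T)\le2\varepsilon T+E[R_{\rm lay}]+E[R_{\rm item}].\tag{4}$$
For the analysis, we complete every trial, scheduled exploitation phase and INF run that is unfinished at time $T$, using fictitious users at the center of its cell. This only adds nonnegative losses.

We use one published result. With $K$ arms, $n$ rounds and rewards in $[0,1]$ chosen by an adaptive adversary, the expected total reward of INF is at least that of any fixed arm minus $\sqrt{8Kn}$ [10, Section 3].

**Lemma 1.** *Let a block run INF on a set $D$ of arms for $n$ plays. Suppose the contexts, which may be selected adaptively, lie in a cell $C$ with $L\cdot\mathrm{diam}(C)^\alpha\le\delta$. Let $\mu_a$ be the means at $x_C$, let $\mu_D=\max_{a\in D}\mu_a$, let $a_t$ be the arms played, and let $X$ be the average reward. Conditionally on the history at the start, both $E|X-\mu_D|$ and $\frac1nE\sum_t(\mu_D-\mu_{a_t})$ are at most $4(\sqrt{|D|/n}+\delta)$. If $n\delta^2\ge1$, then also $E(X-\mu_D-2\delta)_+\le\delta e^{-n\delta^2}$.*

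*Proof.* Give each unplayed arm a fictitious reward from the law it would have had. All true means are within $\delta$ of the $\mu_a$, so
$$\tfrac1nE\sum_t(\mu_D-\mu_{a_t})\le\sqrt{8|D|/n}+2\delta .$$
The variable $X$ differs from $\frac1n\sum_t\mu_{a_t}$ by at most $\delta$ plus a martingale average, whose standard deviation is at most $1/(2\sqrt n)$. This gives the first two bounds. The Azuma–Hoeffding inequality gives $P(X>\mu_D+\delta+y)\le e^{-2ny^2}$. Integrating over $y\ge\delta$ gives the last bound. ∎

The next lemma shows that a spread layout can be evaluated as if each seller had only $F/\ell$ items.

**Lemma 2.** *There is a constant $C_0\ge1$ such that, conditionally on the history at its start, the output $\hat v$ of a trial of unit $g$ at accuracy $\delta$ in cell $C$ satisfies $E|\hat v-v_g(x_C)|\le C_0w_g\delta$.*

*Proof.* For plain trials this is Lemma 1. In an extrapolated trial each pair has at most $F^2$ arms. By Lemma 1, the total expected error of the pairs is
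$$\lesssim NF^{-3/4}\sqrt{F\ell}\,\delta\lesssim N\delta.\tag{5}$$
From now on $j$ ranges over the singles, and $\mu_j^*$ is the largest mean of single $j$ at $x_C$. We must show that $E|\sum_j(\hat\mu_j-\mu_j^*)|\lesssim N\delta$.

*Step 1: the polynomial.* The function $\sin\ell\xi/\sin\xi$ is a Chebyshev polynomial of the second kind in $\cos\xi$. By its three-term recurrence, the absolute values of its coefficients sum to at most $3^\ell$. With $H=3^{6\ell}\le N^{1/8}$, we get $\sum_h|\beta_h|\le H$ and $|\phi|\le H$. Also $\phi(0)=\Pi(1)=1$, and
$$0\le\Pi(y)\le\min\{1,(\ell^2(1-y))^{-3}\}\qquad(0\le y\le1).\tag{6}$$

*Step 2: one probe.* Level $k$ has probability between $\frac788^{-k}$ and $8^{-k}$. Fix a nonempty set $\mathcal S$ of items, and condition on level $k$ and on $D\cap\mathcal S\ne\emptyset$. Then
$$E|D|\le2+16^kF/(r\ell)\le3\cdot16^kF/(r\ell).$$
If the default is not in $\mathcal S$, this follows by conditioning further on the first sampled element of $\mathcal S$. Lemma 1 gives $E|X-\mu_D|\le11\cdot4^k\delta$, so by Markov's inequality
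$$P\Big(X\ge\min_{a\in\mathcal S}\mu_a-22\cdot4^k\delta\ \Big|\ k,\ D\cap\mathcal S\neq\emptyset\Big)\ge\frac12 .\tag{7}$$
Every run in Stages 2 and 3 has length at least $n_0$, and $n_0\delta^2\ge N^{1/3}$. So each of them satisfies
$$E(X-\mu_D-2\delta)_+\le\delta\exp(-N^{1/3}).\tag{8}$$

*Step 3: the threshold.* By (8), $E(\theta_j-\mu_j^*)_+\le27\delta$. Put $\Delta_j=(\mu_j^*+2\delta-\theta_j)_+$. Each of the three runs on the whole inventory has conditional expected error at most $8\ell\delta$. Hence $P(\Delta_j>y)\le(8\ell\delta/y)^3$, and
$$E\Delta_j^2\lesssim\ell^2\delta^2.\tag{9}$$

Let $\mu_j^\circ$ be the larger of the mean of the default and the $\ell^3$-th largest mean in the inventory. Call $j$ *good* if $\theta_j\ge\mu_j^\circ+2\delta$. The set of items with mean at least $\mu_j^\circ$ contains the default or has at least $\ell^3$ elements. By (7) with $k=0$, each probe of Stage 2 makes $j$ good with conditional probability at least $\frac78\cdot\frac{\ell^3}{2r\ell}\cdot\frac12\ge\frac{\ell^2}{5r}$. Therefore
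$$P(j\text{ is not good})\le e^{-\ell^2/5}.\tag{10}$$

*Step 4: truncation.* Let $\tilde X_{j,s}=\min\{X_{j,s},\mu_{D_{j,s}}+2\delta\}$, and define $\tilde Z_j$ and $\tilde\mu_j$ from these values. By (8),
$$E|\hat\mu_j-\tilde\mu_j|\le2H\sum_sE(X_{j,s}-\tilde X_{j,s})\le\delta .$$
Since $\tilde Z_j(y)=0$ for $y\ge\mu_j^*+2\delta$,
$$\tilde\mu_j=\max\{\theta_j,\mu_j^*+2\delta\}-\Phi_j,\qquad \Phi_j=\int_{\theta_j}^{\theta_j+\Delta_j}\phi(\tilde Z_j(y))\,dy .$$
The first term has expected distance at most $29\delta$ from $\mu_j^*$, and $|\Phi_j|\le H\Delta_j$. By (9), (10) and the Cauchy–Schwarz inequality,
$$E\big[|\Phi_j|;\ j\text{ not good}\big]\lesssim3^{6\ell}\,\ell\,\delta\,e^{-\ell^2/10}\lesssim\delta .$$
It remains to bound $E|\sum_{j\text{ good}}\Phi_j|$.

*Step 5: dependence in Stage 3.* Let $\mathcal H$ be the history at the end of Stage 2. Let $\mathcal D$ be the family of all sets $D_{j,s}$, which we may draw immediately afterwards. Because the cell is reserved, $\mathcal H$ determines the contexts of Stage 3.

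The reward of a single is $c_f$ times a Bernoulli variable whose parameter does not depend on the items of other sellers. So, given $\mathcal H$, $\mathcal D$ and everything before probe $s$, the law of $X_{j,s}$ is determined by $D_{j,s}$ and the contexts of that probe. This has three consequences:

- Given $(\mathcal H,\mathcal D)$, averages with distinct probe numbers are independent.
- Given $\mathcal H$, the variables $\tilde X_{j,1},\dots,\tilde X_{j,r}$ are independent.
- Given $\mathcal H$, the variables $E[\Phi_j\mid\mathcal H,\mathcal D]$ for different $j$ are independent.

Call probe $s$ *active* for a good $j$ if $D_{j,s}$ contains an item of mean greater than $\mu_j^\circ$. There are fewer than $\ell^3$ such items, and the default is not among them. Given $\mathcal H$, a probe is therefore active with probability at most $\zeta=16\ell^4/r$, independently across sellers. An inactive probe has $\tilde X_{j,s}\le\theta_j$ and does not affect $\Phi_j$.

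*Step 6: bias.* Let $j$ be good and $y\ge\theta_j$. Put $\zeta_s=P(\tilde X_{j,s}>y\mid\mathcal H)\le\zeta$ and $\lambda=\sum_s\zeta_s$. For $\sigma\in[0,1]$,
$$E[(1-\sigma)^{\tilde Z_j(y)}\mid\mathcal H]=\prod_s(1-\sigma\zeta_s),$$
which is within $r\zeta^2$ of $e^{-\sigma\lambda}$. Hence $E[\phi(\tilde Z_j(y))\mid\mathcal H]$ is within $Hr\zeta^2\le1/\ell$ of $\Pi(e^{-\lambda/(3\ell)})$.

Suppose $y<\mu_j^*-22\cdot4^k\delta$ with $k\le k_1$. Applying (7) to a best item gives
$$\zeta_s\ge\frac788^{-k}\cdot\frac{16^k}{r\ell}\cdot\frac12\ge\frac{2^k}{3r\ell}.$$
Thus $\ell^2(1-e^{-\lambda/(3\ell)})\ge2^k/18$, and (6) bounds the value of $\Pi$ by $18^38^{-k}$. Integrating over $y$, and using $8^{-k_1}\le1/\ell$,
$$|E[\Phi_j\mid\mathcal H]|\lesssim\delta+\sum_{k<k_1}4^k8^{-k}\delta+\Delta_j/\ell\lesssim\delta+\Delta_j/\ell .$$
By (9), these conditional means contribute $\lesssim N\delta$ in total expectation.

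*Step 7: variance.* Let $j\ne j'$ be good. By Step 5, their covariance given $\mathcal H$ is the average over $\mathcal D$ of $\mathrm{Cov}(\Phi_j,\Phi_{j'}\mid\mathcal H,\mathcal D)$. The latter is at most $H^2\Delta_j\Delta_{j'}$. It vanishes unless some probe is active for both sellers, which has probability at most $r\zeta^2$. So (9) gives
$$E\,\mathrm{Var}\Big(\sum_{j\text{ good}}\Phi_j\ \Big|\ \mathcal H\Big)\lesssim H^2\ell^2\delta^2(N+N^2r\zeta^2)\lesssim N^2\delta^2,$$
because $H^2\le N^{1/4}$ and $r\zeta^2\le256\ell^8N^{-1/2}$. Together with Step 6, this proves the lemma. ∎

Define the *learning cost* of a unit by $\Gamma_g=|\mathcal P(\delta_g)|\,w_g\kappa_g/\delta_g$. Put $\omega_g=1+G$ for spread layouts and $\omega_g=1$ for block units. The next lemma relates these costs to $W$. Its second part is needed in Section V.

**Lemma 3.** *(i) $\sum_g\omega_g\Gamma_g\lesssim\varepsilon T$.*

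*(ii) If $N<N_0$ or $M\le NF^{7/8}$, then $W_2\lesssim W_1$. Otherwise $|\mathcal B|\ge S/2$.*

*Proof.* We have $\Gamma_g\lesssim L^{d/\alpha}w_g\kappa_g\delta_g^{1-p}$. So a layout $m\notin\mathcal B$ contributes $\lesssim L^{d/\alpha}\varepsilon^{1-p}U_m^p$ to the sum in (i), and a spread layout contributes $\lesssim L^{d/\alpha}\varepsilon^{1-p}N^pF\ell^{\rho-1}$. By (2), part (i) follows from
$$\sum_{m\notin\mathcal B}U_m^p\lesssim W.\tag{11}$$

In this proof, let $m$ be a uniformly random layout. Since $P(m_1=n)=\binom{N-n+M-2}{M-2}/S$, we have $\bar W:=W_1/S=E\sum_ju_j^p$. For distinct agents and $s=n_1+\dots+n_k\le N$,
$$P(m_{j_1}\ge n_1,\dots,m_{j_k}\ge n_k)=\prod_{t=0}^{s-1}\frac{N-t}{N-t+M-1}\le\Big(\frac NM\Big)^s.\tag{12}$$

*Case 1: $N<N_0$.* Then $U_m^p\le N_0^{p-1}\sum_ju_j^p$, which gives (11). Every block has $K_j\ge F$ unless $m_j=F=N<N_0$. Hence $W_1\gtrsim SF\gtrsim W_2$.

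*Case 2: $N\ge N_0$ and $M\le NF^{7/8}$.* For an integer $1\le k\le N/2$,
$$P(m_1=k)=\frac{M-1}{N-k+M-1}P(m_1\ge k)\ge\frac{(3F^{7/8})^{-k}}{2F}.$$
Using $\binom Fk\ge(F/k)^k$, we obtain
$$\bar W\ge\frac1{2F}\Big(\frac{F^{1/8}}{3k}\Big)^k.\tag{13}$$

Remove from $m$ the blocks larger than $N/4$, of which there are at most three, and then one largest remaining block. Let $n^\dagger$ be the largest size left, or zero if no block is left. Since $n^\dagger\le F/4$,
$$U_m^p\lesssim\sum_ju_j^p+N^p\binom F{n^\dagger}.$$
For $n\ge1$, moving $n$ slots from agent 2 to agent 1 shows that
$$P(n^\dagger=n)\le M^2P(m_1=n,\ m_2\ge n)=M^2P(m_1=2n).$$
For $n\le F/4$,
$$\binom F{2n}\Big/\binom Fn=\prod_{t=n}^{2n-1}\frac{F-t}{t+1}\ge\Big(\frac{5F}{12n}\Big)^{\lfloor n/2\rfloor}.$$
This is at least $F^{p+2}$ when $n\ge b:=8\lceil p\rceil+16$. Indeed, the base is at least $F^{1/4}$ if $n\le\sqrt F$, and at least $5/3$ otherwise. Since $N^pM\le F^{p+2}$,
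$$N^pE\binom F{n^\dagger}\le N^pF^b+M\sum_{n\ge b}P(m_1=2n)\binom F{2n}\le F^{p+b}+\bar W .$$
Taking $k=\lceil8(p+b+1)\rceil$ in (13) gives $F^{p+b}\lesssim\bar W$. This proves both (11) and $W_2\lesssim W_1$.

*Case 3: $N\ge N_0$ and $M>NF^{7/8}$.* Put $\lambda_n=M(N/M)^n$, so that $\lambda_2\le NF^{-7/8}$ and $\lambda_3\le F^{-3/4}$. By (12), the expected number of blocks of size at least $n$ is at most $\lambda_n$. Markov's inequality gives $P(m\notin\mathcal B)\le2F^{-1/8}\le1/2$, which proves (ii).

Given any positive value of $m_j$, the other agents form a uniform layout, and the bound $(N/M)^s$ in (12) still holds for them. So the number $J$ of other blocks of size at least $n$ has $k$-th factorial moment at most $\lambda_n^k$. Hence $E[(1+J)^{p-1}\mid m_j]\lesssim1+\lambda_n^{p-1}$. By Hölder's inequality,
$$E\Big(\sum_{m_j\ge3}u_j\Big)^p\lesssim\bar W,\qquad E\Big(\sum_{m_j=2}u_j\Big)^p\lesssim\bar W+\lambda_2^pF^2\le\bar W+N^pF^{1/4}.$$
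The singles contribute at most $NF^\rho$ to $U_m$. Therefore
$$E[U_m^p;\ m\notin\mathcal B]\lesssim\bar W+N^pF^{7/8}\lesssim W/S,$$
which is (11). ∎

We now bound the two terms of (4).

**Lemma 4.** $E[R_{\rm lay}]\lesssim\varepsilon T$.

*Proof.* Fix a unit $g$ and one of its cells $C$. Let
$$e_k=\big(|\hat v_k-v_g(x_C)|-8C_0w_g\delta_{g,k}\big)_+,$$
with $e_k=0$ if epoch $k$ is never completed. Note that $e_0=0$.

Put $s=|k-\bar k|$ and $\sigma=C_0w_g\delta_{g,k}$. The median errs by more than $y$ only if at least $2s+2$ of the $4s+3$ trials do. Applying Lemma 2 and Markov's inequality to successive trials bounds this probability by $(4\sigma/y)^{2s+2}$. Integrating over $y\ge8\sigma$,
$$Ee_k\le2\sigma4^{-s}\lesssim w_g\delta_g2^{-|k-\bar k|}.\tag{14}$$

For a fine cell $I\subseteq C$, the index after $k$ epochs lies between $v_g(x_I)-w_g\delta_g-e_k$ and $v_g(x_I)+17C_0w_g\delta_{g,k}+e_k$. Fix a layout that is optimal at $x_I$. Let $\Xi_I$ be the sum of $e_k$ over all its units and all epochs, in the cells containing $I$. By (3) and (14), $E\Xi_I\lesssim\varepsilon$.

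When $m$ is selected in $I$, its index is at least that of the optimal layout. Hence
$$v^*(x_I)-v_m(x_I)\lesssim\varepsilon+\Xi_I+\sum_{g\text{ in }m}\big(e_k+w_g2^{-k}\mathbf 1\{k<\bar k\}\big),$$
where $k$ is the number of epochs that $g$ has completed in its cell. Apply this bound to every arrival served as a result of the selection. The number of arrivals in each fine cell is deterministic, so the first two terms contribute $\lesssim\varepsilon T$ in expectation.

The term belonging to $(g,C,k)$ is charged only for the trials of epoch $k+1$ and their exploitation phases. Given the history to the end of epoch $k$, the expected number of these arrivals is $\lesssim\omega_g(|k-\bar k|+1)\kappa_g/\delta_{g,k}^2$. By (14), the expected total charge to $(g,C)$ is
$$\lesssim\frac{\omega_gw_g\kappa_g}{\delta_g}\sum_k(|k-\bar k|+1)2^{-|k-\bar k|}\lesssim\frac{\omega_gw_g\kappa_g}{\delta_g}.$$
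Sum over $g$ and $C$ and use Lemma 3(i). ∎

The exploitation phases increased the bound of Lemma 4 through the factor $\omega_g$. In return they make extrapolated trials rare, so the base learners can afford a coarse partition.

**Lemma 5.** $E[R_{\rm item}]\lesssim\varepsilon T$.

*Proof.* Let $T_1$ and $T_2$ be the total scheduled lengths of the extrapolated trials and of the exploitation phases. At most one phase per fine cell is unfinished at time $T$, and $W\ge N^pF$. Hence
$$T_2\le T+|\mathcal P(\delta_*)|\,n_*\lesssim T+L^{d/\alpha}N^pF\varepsilon^{-p}\lesssim T .$$
The coin tosses give $G\,ET_1=ET_2\lesssim T$.

*Exploitation phases.* By Lemma 1, the expected loss per arrival is $\lesssim N\delta_*+NF^{-3/4}\sqrt F\,\delta_*\lesssim\varepsilon$. The total is $\lesssim\varepsilon T$.

*Base learners.* Each run has conditional expected loss $\lesssim G\delta_*$ per play, and each base learner has at most one unfinished run. Their total expected loss is
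$$\lesssim NG\delta_*\,ET_1+SN\,|\mathcal P(G\delta_*)|\frac F{G\delta_*}\lesssim\varepsilon T+L^{d/\alpha}\varepsilon^{1-p}SN^pF\,G^{1-p}.$$
Since $G^{1-p}=\ell^{\rho-1}$, this is $\lesssim\varepsilon T$ by (2).

*Remaining plays.* Consider a single in an extrapolated trial. By Lemma 1, its three runs on the whole inventory lose $\lesssim\sqrt{Fn/\ell}+n\delta\lesssim n\delta$ in expectation. In a probe, the expected loss per play exceeds that of the default item by $\lesssim\sum_k8^{-k}4^k\delta\lesssim\delta$. The probes take $2n$ plays, and $n$ times the expected loss of the default equals the expected loss of Stage 1. The defaults therefore add at most twice the loss of the base learners.

The loss of the pairs per play is bounded as in (5), and plain trials are covered by Lemma 1. So, apart from base learners and defaults, every trial at accuracy $\delta$ has conditional expected loss $\lesssim w_g\delta$ per play, measured at the center of its cell.

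In one cell, the epochs $k<\bar k$ cost
$$\lesssim\sum_{k<\bar k}(\bar k-k+1)\,w_g\kappa_g2^k\lesssim w_g\kappa_g/\delta_g .$$
Later trials cost $\lesssim w_g\delta_g$ per play, and at most one of them is unfinished. Moving from the center of the unit's cell to $x_{I_t}$ adds at most $2w_g\delta_g$ per play. By (3), the total is $\lesssim\varepsilon T+\sum_g\Gamma_g$, and Lemma 3(i) completes the proof. ∎

Combining these lemmas gives the upper bound.

**Theorem 1.** *Under Assumption 1, for every $T\ge L^{d/\alpha}W$ and every sequence of contexts, the regret of XMR satisfies*
$$R(T)\lesssim L^{\frac d{2\alpha+d}}\,W^{\frac\alpha{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}} .$$

*Proof.* By (4) and Lemmas 4 and 5, $R(T)\lesssim\varepsilon T$. Substitute the value of $\varepsilon$. ∎

**Remark 1.** The shared seed is needed only for the logarithmic saving. Every spread layout has $U_m\le3NF^\rho$. So if all layouts use plain trials, Theorem 1 holds without a seed when $W$ is replaced by $W_1+SN^pF$.

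## V. A Matching Lower Bound

We now allow a centralized learner that controls all agents and sees all items and purchases. Take $|\mathcal F_j|=F$ and $c_f=1$ throughout. We specify the purchase probabilities on a finite set $\mathcal X_0\subset[0,1/2]^d$, with values in $[1/2,3/4]$. At the point $(1,\dots,1)$ they all equal $1/2$. The users of the other agents arrive at this point and carry no information.

A function $q$ that satisfies the Hölder condition on these points extends to the whole cube as
$$x\mapsto\min\Big\{1,\ \min_{x'}\big(q(x')+L\|x-x'\|^\alpha\big)\Big\}.$$
We draw the instance at random, so it suffices to bound the average regret. We use the following bound on the Kullback–Leibler divergence between Bernoulli laws:
$$\mathrm{kl}(\tfrac12,\tfrac12+\delta)=-\tfrac12\log(1-4\delta^2)\le4\delta^2\qquad(0\le\delta\le\tfrac14).\tag{15}$$

### A. The term $W_1$

**Lemma 6.** *If $T\ge L^{d/\alpha}W$, every learner has regret $\gtrsim L^{1-2\rho}W_1^\rho T^{1-\rho}$ on some instance.*

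*Proof.* Put $s_n=\binom Fn\binom{N-n+M-2}{M-2}$ and $s_{N+1}=0$. For $1\le n<N$, the quantity
$$(n+1)\frac{s_{n+1}}{s_n}=\frac{(F-n)(N-n)}{N-n+M-2}$$
is nonincreasing in $n$. Let $\nu$ be the least $n\ge1$ with $s_{n+1}\le s_n$. Then $s_n$ increases up to $\nu$, and $s_{n+1}\le s_n/2$ for $n\ge2\nu+1$. So the terms with $\nu/2\le n\le3\nu$ make up a constant fraction of $W_1$.

Call a block *eligible* if its size is in this range. Let $\mathcal K_m$ be the sum of $K_j$ over the eligible blocks of $m$, and let $\mathcal K=\sum_m\mathcal K_m$. Then $\mathcal K\le W_1\lesssim\nu^p\mathcal K$.

Let $\delta=c(L^{d/\alpha}\mathcal K/T)^\rho\le c$, and let $\mathcal X_0$ be a maximal grid of spacing $(\delta/L)^{1/\alpha}$. Divide the users as evenly as possible among its points. If the constant $c$ is small, the number $n_x$ of users at each point satisfies $n_x\delta^2\le c^2+2^dc^p\mathcal K\le\mathcal K/32$.

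Independently at each point, draw a layout $m$ with probability $\mathcal K_m/\mathcal K$, and mark a uniformly random arm in each of its eligible blocks. Each block shown is bought entirely or not at all, independently of the others. The probability is $\frac12+\delta K_j/\mathcal K_m$ for a marked arm and $\frac12$ otherwise. The optimal income exceeds $N/2$ by
$$\gamma_m=\delta\sum_{j\text{ eligible}}m_jK_j/\mathcal K_m\ge\nu\delta/2 .$$

Fix $x$ with $n_x\ge1$. Let $\chi\in[0,1]$ be the total mean income above $N/2$ of the recommendations made at $x$, divided by $n_x\gamma_m$. Let $P_0$ be the law of the interaction when the marks at $x$ have no effect.

Under $P_0$, a shown eligible arm is marked with probability $\mathcal K_m/(\mathcal KK_j)\le1/2$. Indeed, either $K_j\ge2$, or one agent holds all the slots and $\mathcal K_m/\mathcal K\le1/M$ by symmetry. Thus $E_0\chi\le1/2$.

Let $n_{m,x}$ count the plays of $m$ at $x$. By the chain rule and (15), the divergence from $P_0$ to the true law, averaged over the marks at $x$, is at most
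$$\sum_{m:\,\mathcal K_m>0}\frac{\mathcal K_m}{\mathcal K}\,E_0n_{m,x}\sum_{j\text{ eligible}}\frac4{K_j}\Big(\frac{\delta K_j}{\mathcal K_m}\Big)^2\le\frac{4\delta^2n_x}{\mathcal K}\le\frac18 .$$
The inequalities of Pinsker and Jensen give $E\chi\le3/4$. The regret is therefore at least $T\nu\delta/8$, which has the required order. ∎

### B. The term $W_2$

We first show that the factor $\ell$ gained in Lemma 2 cannot be improved. Consider a single whose $F$ items are marked independently with probability $\lambda/F$. Marked items are bought with probability $\frac12+\delta$, where $\delta\le\frac14$, and the others with probability $\frac12$. The next lemma makes moment matching applicable under adaptive sampling.

**Lemma 7.** *Let an event be determined by an adaptive, randomized experiment with at most $n$ plays of this block. Its probability $f(\lambda)$ is a polynomial in $\lambda$, and $|f(\lambda)|\le\exp(40|\lambda|n\delta^2/F)$ for all complex $\lambda$ with $|\lambda|\le F/2$.*

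*Proof.* Let $E_0$ refer to the block with no marks. Let $\Lambda_a$ be the likelihood ratio of the observations of item $a$, a product of factors $1\pm2\delta$. With $z=\lambda/F$,
$$f(\lambda)=E_0\Big[\mathbf 1_{\rm event}\prod_a\big(1+z(\Lambda_a-1)\big)\Big].$$
Put $s=|z|\le1/2$, and for $\Lambda>0$ define
$$\Psi(\Lambda)=1+(\Lambda-1)\operatorname{Re}z+5s(\Lambda-1-\log\Lambda).$$
For $y=\Lambda-1$ we have
$$|1+zy|\le1+y\operatorname{Re}z+s\min\{y^2/2,\,2|y|\},$$
$$\min\{y^2/2,\,2|y|\}\le\frac{5y^2}{2(1+|y|)}\le5\big(y-\log(1+y)\big).$$
Hence $|1+z(\Lambda-1)|\le\Psi(\Lambda)$. Also
$$\Psi(\Lambda)\ge1-s|y|+\frac{5sy^2}{2(1+|y|)}\ge1-s\ge\frac12 .$$

Under $E_0$, a play multiplies one $\Lambda_a$ by $1\pm2\delta$ with equal probabilities. By (15), this raises the conditional mean of $\Psi(\Lambda_a)$ by at most $20s\delta^2\le40s\delta^2\Psi(\Lambda_a)$. Since $\Psi(1)=1$, we conclude that $E_0\prod_a\Psi(\Lambda_a)\le(1+40s\delta^2)^n$. ∎

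**Lemma 8.** *Let $N\ge N_0$, $J=\lfloor N/4\rfloor$ and $\tau=\lceil4\log N\rceil$. There are two laws for the marks of $J$ singles, called poor and rich, with the following properties. Under the poor law at most $0.9J$ singles contain a marked item, and under the rich law at least $0.95J$ do. If purchases are independent and each single is played at most $F/(6400\tau\delta^2)$ times, the probability of any observable event differs by at most $1/8$ under the two laws.*

*Proof.* Take the nodes $\lambda_k=4(1+k^2)$ for $0\le k\le\tau$. By Lagrange interpolation, every polynomial $Q$ of degree at most $\tau$ satisfies $Q(0)=\sum_k\eta_kQ(\lambda_k)$, where
$$\eta_k=\prod_{h\ne k}\frac{1+h^2}{h^2-k^2}.$$
We have $\prod_{h\le\tau}(1+h^2)\le\tau!^2\sinh(\pi)/\pi\le4\,\tau!^2$. The product $\prod_{h\ne k}|h^2-k^2|$ equals $\tau!^2$ for $k=0$, and $(\tau-k)!(\tau+k)!/2\ge\tau!^2/2$ for $k\ge1$. Thus
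$$\sum_k|\eta_k|\le4+\sum_{k\ge1}\frac8{1+k^2}\le13 .$$
Since $\sum_k\eta_k=1$, the number $A=\sum_k(\eta_k)_+$ lies in $[1,7]$.

Let $\mathsf Q_1$ give mass $(\eta_k)_+/A$ to $\lambda_k$. Let $\mathsf Q_0$ give mass $1/A$ to $0$ and mass $(-\eta_k)_+/A$ to $\lambda_k$. These are probability laws on $[0,8\tau^2]$ with equal moments up to order $\tau$. A single contains a marked item with probability at most $6/7$ when $\lambda\sim\mathsf Q_0$, and at least $1-e^{-4}>0.98$ when $\lambda\sim\mathsf Q_1$.

Draw $\lambda$ independently for the $J$ singles, and change its law from $\mathsf Q_0$ to $\mathsf Q_1$ one single at a time. The other singles can be regarded as part of the experiment's randomization. By Lemma 7, $|f|\le e^{\tau/10}$ on the disc $|\lambda|\le16\tau^2$. By Cauchy's estimates, $f$ is within $e^{\tau/10}2^{-\tau}\le N^{-2}$ of its Taylor polynomial of degree $\tau$ on $[0,8\tau^2]$. So each change moves the probability by at most $2N^{-2}$, and all of them together by at most $1/(2N)$.

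Finally, condition the two product laws on the stated counts. By Hoeffding's inequality, each conditioning changes probabilities by at most $\exp(-2(0.03)^2J)$. The total is at most $1/8$. ∎

This lemma forces a learner to spend time on many layouts. To make that time expensive, we add decoys with larger gaps, which vary more slowly with the context.

**Lemma 9.** *If $N\ge N_0$, $|\mathcal B|\ge S/2$ and $T\ge L^{d/\alpha}W$, every learner has regret $\gtrsim L^{1-2\rho}W_2^\rho T^{1-\rho}$ on some instance with independent purchases.*

*Proof.* Put $\delta=N^{-1}(L^{d/\alpha}W_2/T)^\rho\le1/N$ and $\delta'=\tau^\rho\delta$. We must show that the regret is $\gtrsim N\delta T$.

*Contexts.* Place $\asymp(L/\delta')^{d/\alpha}$ cubes of side $(\delta'/L)^{1/\alpha}$ in $[0,1/2]^d$, separated by at least that distance. In each cube take a grid of spacing $(\delta/L)^{1/\alpha}$, called a *cluster*. A cluster has $n_c\asymp\tau^{1-2\rho}$ points, and the union $\mathcal X_0$ of the clusters has $\asymp(L/\delta)^{d/\alpha}$ points.

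Let $n_1=\lfloor cF/(\tau\delta^2)\rfloor\ge1$ and $n_2=n_cn_1$. Choose the constant $c\le1/6400$ so small that $n_2\delta'^2\le F/2048$. The definition of $\delta$ gives
$$T/|\mathcal X_0|\asymp S\tau^\rho n_1.\tag{16}$$
So each point can receive $n=\lfloor T/|\mathcal X_0|\rfloor\ge2n_1$ users. Any remaining users arrive at $(1,\dots,1)$.

*Purchase probabilities.* Each spread layout has at least $2J$ singles. Designate $J$ of them as *signals* and $J$ others as *decoys*. All purchase probabilities equal $1/2$, except for the following independent choices.

- In each cluster, each decoy has one uniformly random marked item. It is bought with probability $\frac12+\delta'$ throughout the cluster.
- Each point is *null* with probability $1/2$. At a null point, the signals of every spread layout are marked by the poor law. At any other point, one uniformly chosen spread layout uses the rich law and the rest use the poor law. Marked signal items are bought with probability $\frac12+\delta$.

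The spacings ensure the Hölder condition. Let $b_m(x)$ be the number of signals of $m$ that contain a marked item at $x$, with $b_m(x)=0$ for $m\notin\mathcal B$. The regret of playing $m$ at $x$ is at least
$$\delta\Big(\max_{m'}b_{m'}(x)-b_m(x)\Big)+\delta'\big(J-\text{number of marked decoy items shown}\big),\tag{17}$$
and both terms are nonnegative.

Let $\mathcal E_{m,x}$ be the event that $m$ is played at least $n_1$ times at $x$. Let $\bar q$ be the average of $P(\mathcal E_{m,x}\mid x\text{ null})$ over $m\in\mathcal B$ and $x\in\mathcal X_0$.

*Case $\bar q\le1/2$.* The event $\mathcal E_{m,x}$ is decided using at most $n_1$ plays of $m$ at $x$. By Lemma 8,
$$P(\mathcal E_{m,x}\mid m\text{ rich at }x)\le P(\mathcal E_{m,x}\mid x\text{ null})+\tfrac18 .$$
So, on average over $x$, there is probability at least $\frac12\cdot\frac38$ that a rich layout exists and is played fewer than $n_1$ times. On that event, the first term of (17) is at least $0.05J\delta$ for at least $n/2$ users. The regret is $\gtrsim N\delta T$.

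*Case $\bar q>1/2$.* Fix a spread layout, a cluster and a decoy. Let $n^{(a)}$ count the times item $a$ is shown in the first $n_2$ plays of that layout in that cluster. Let $E_a$ refer to the case in which $a$ is marked, and $E_0$ to the case in which this mark is removed. By (15) and Pinsker's inequality,
$$E_an^{(a)}\le E_0n^{(a)}+n_2\sqrt{2\delta'^2E_0n^{(a)}} .$$
Averaging over $a$, the marked item is shown at most $n_2\big(1/F+\sqrt{2\delta'^2n_2/F}\big)\le n_2/16$ times in expectation.

The number of these first plays is at least $n_1\sum_x\mathbf 1_{\mathcal E_{m,x}}$, where $x$ ranges over the cluster. Summing over decoys, layouts and clusters, the second term of (17) contributes at least
$$J\delta'n_1|\mathcal B||\mathcal X_0|\Big(\frac{\bar q}2-\frac1{16}\Big).$$
By (16), this is $\gtrsim N\delta T$. ∎

**Theorem 2.** *Let $M\ge2$, $F\ge N\ge1$ and $T\ge L^{d/\alpha}W$. For every learning algorithm, centralized or not, there is an instance satisfying Assumption 1 on which*
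$$R(T)\gtrsim L^{\frac d{2\alpha+d}}\,W^{\frac\alpha{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}} .$$

*Proof.* If $N<N_0$ or $M\le NF^{7/8}$, then $W\asymp W_1$ by Lemma 3(ii), and Lemma 6 applies. Otherwise Lemmas 6 and 9 both apply, and we take the larger bound. ∎

## VI. Performance as a Function of the Number of Sellers

Theorems 1 and 2 establish (1). The formula simplifies when the inventories are large and when the sellers are numerous. In both corollaries, $T\ge L^{d/\alpha}W$.

**Corollary 1.** *If $F\ge2MN$, the minimax regret is*
$$\asymp N\,L^{1-2\rho}\Big(M\binom FN\Big)^\rho T^{1-\rho}.$$

*Proof.* In the notation of Lemma 6, $s_{n+1}/s_n\ge(F-N)/(N(M-1))\ge2$ for $n<N$. Hence $W_1\asymp MN^p\binom FN$. Also
$$\frac SM=\frac1N\binom{N+M-1}{N-1}\le\frac1N\binom{F-1}{N-1}=\frac1F\binom FN,$$
so $W_2\le W_1$. ∎

**Corollary 2.** *If $M\ge NF$, the minimax regret is*
$$\asymp\frac{N\,L^{1-2\rho}(SF)^\rho\,T^{1-\rho}}{(\log eN)^{\rho(1-\rho)}} .$$

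*Proof.* By (12), $W_1/S\le M\sum_{n\ge1}n^p(NF/M)^n/n!\lesssim NF\lesssim W_2/S$. ∎

In the first regime, the regret is governed by layouts in which one seller fills nearly the whole page. In the second it is governed by spread layouts, and the denominator is the gain from extrapolation.

## VII. Conclusion

We have determined the minimax regret of decentralized recommendation with group-dependent purchase probabilities, up to constants depending only on the smoothness and dimension of the contexts. The optimal order is attained while inventories remain private.

The constants are not optimized, and $N_0$ is very large, so the plain version in Remark 1 is the relevant one at realistic page sizes. The lower bound for $W_1$ uses correlated purchases within a block, which Assumption 1 permits. A smaller rate may be possible when all purchases are independent. We have not determined the optimal rates for the group-independent and multi-hop models of [1].
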